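\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Download Cost of Uncoded Storage Constrained PIR at a Given File Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider private information retrieval of one of $F$ files of $L$ bits from $N$ non-colluding servers. Storage is uncoded, each server has room for an integer number $s$ of bits per file, and $t=Ns/L$ lies in $[2,N]$. Shrivastava and Sarvepalli achieved capacity for integer $t$ and $L=vt^F$, where $v=N/\gcd(N,t)$, and asked what can be done at other file sizes. We study the least download $D^*$ of protocols whose answers, like theirs, have fixed lengths. We give an explicit quantity $\Delta$ such that $\Delta-3\le D^*<\Delta+5$ whenever $F\ge 1+\log_2L$. The quantity $\Delta$ can exceed the capacity bound by an amount linear in $N$. The lower bound rests on a new converse that accounts for each server separately and covers nonlinear protocols. With a relative error that vanishes as $F\to\infty$, it also holds for variable-length answers. For long files the excess disappears: if $t$ is an integer and $L\ge4vt^F$, then $D^*$ is exactly the capacity bound rounded up.
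\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \textit{et al.}~\cite{chor}, lets a user fetch one of $F$ files from $N$ servers while no single server learns which file is fetched. The price of this privacy is extra download. Capacity describes the price when the designer is free to choose the file size. In this paper the file size $L$ is given, each server has room for $s=\mu L$ uncoded bits per file, and we ask how many bits must be downloaded. We write $t=\mu N$. For an integer $r$ we put $c(r)=\sum_{f=0}^{F-1}r^{-f}$, and we extend $c$ linearly between integers.

\noindent{\em Previous work.}
With full replication, Sun and Jafar showed that the optimal download per bit is $c(N)$~\cite{sj}, and that the optimal worst-case download is $\lceil Lc(N)\rceil$ for every $L$~\cite{sjlen}. Tian \textit{et al.}~\cite{tsc} reached capacity in expectation with $L=N-1$, using answers of variable length.

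For uncoded storage constrained servers, Attia \textit{et al.}~\cite{attia} proved that the optimal download per bit is $c(t)$. For integer $t$ their protocol needs $L=\binom Nt t^F$. Woolsey \textit{et al.}~\cite{woolsey} reduced this to $Nt^{F-1}$. Shrivastava and Sarvepalli~\cite{ss} used tactical configurations to reach capacity with $v=N/\gcd(N,t)$ subfiles and $L=vt^F$. Zhu \textit{et al.}~\cite{zhu} reached it in expectation with $v(t-1)$ equal packets, and also studied unequal packets. These results concern special file sizes at which capacity is met exactly. The other sizes are posed as a problem in~\cite{ss}. We know of no earlier quantitative lower bound for them beyond the capacity bound.

\noindent{\em Contributions.}
Let $s$ be an integer, let $2\le t\le N$, and let $D^*$ be the least download with fixed-length answers.
\begin{itemize}
\item For all such parameters, with $t$ not necessarily an integer, we prove $\Delta-3Lm^{1-F}\le D^*<\Delta+5$ (Theorem~\ref{th:main}). Here $\Delta$ and $m\ge2$ are explicit and do not depend on $F$. This determines $D^*$ to within eight bits for every $L\le m^{F-1}$. The excess over $Lc(t)$ can grow linearly in $N$, so the formula of~\cite{sjlen} does not carry over to constrained storage.
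\item For variable-length answers, the expected download is at least $(1-O(1/F))\Delta$ when $N,s,L$ are fixed (Theorem~\ref{th:var}).
\item For integer $t$, the divisibility of $L$ by $t^F$ required in~\cite{ss} can be replaced by a threshold: $D^*=\lceil Lc(t)\rceil$ for every $L\ge4vt^F$. For other $t$ and sufficiently long files we come within one bit of this value (Theorem~\ref{th:long}).
\end{itemize}
Between the short and the long range our bounds remain valid, but they need not be within a constant of each other.

Section~\ref{sec:model} gives the model and the designs. Section~\ref{sec:main} contains the protocols and the converse. Section~\ref{sec:perf} evaluates the bounds, and Section~\ref{sec:conc} lists what remains open.

\section{System Model}\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$.

\subsection{Setup for PIR}

The files $W_1,\dots,W_F$, $F\ge2$, consist of $L$ independent uniform bits each. Every server stores at most $sF$ of these bits, where $s$ is a positive integer. Throughout, $2\le t=Ns/L\le N$. For integer $t$, the integrality of $s$ means that $v$ divides $L$.

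Our protocols place all files alike, but our lower bounds allow any placement. Let $W_{i,S}$ denote the bits of $W_i$ that are stored on exactly the set $S$ of servers, and let $L_{i,S}$ be their number. We call $S$ a \emph{class} if $L_{i,S}>0$ for some $i$. With $L_S=\frac1F\sum_iL_{i,S}$ we have
\begin{equation}\label{eq:storage}
\sum_SL_S=L,\qquad \sum_{S\ni n}L_S\le s\quad(n\in[N]).
\end{equation}

To retrieve $W_\theta$, the user draws queries $Q_1,\dots,Q_N$ from finite sets, independently of the files. On query $q$, server $n$ returns a string $A_n(q)$ of $d_n(q)$ bits, which may be any function of its contents. The protocol is \emph{correct} if the queries and answers determine $W_\theta$. It is \emph{private} if, for each $n$, the law of $Q_n$ does not depend on $\theta$. It is \emph{fixed-length} if each $d_n$ is a constant, possibly different for different servers. Running protocols independently on disjoint parts of the files preserves all three properties.

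Let $D^*$ be the minimum of $D=\sum_nd_n$ over all placements and all correct, private, fixed-length protocols. We use two known results.

\begin{theorem}[Attia \textit{et al.}~\cite{attia}]\label{th:cap}
$D^*\ge Lc(t)$.
\end{theorem}

\begin{theorem}[Sun and Jafar~\cite{sjlen}, Section 5]\label{th:sj}
If $r\ge2$ servers all store $F$ files of $r^{F-1}$ bits, there is a correct, private, fixed-length protocol with download $r^{F-1}c(r)$.
\end{theorem}

\subsection{Designs}

Our points are servers and our blocks correspond to subfiles, which transposes the convention of~\cite{ss}. We also need blocks of different sizes.

\begin{definition}
A \emph{design} is a list of sets of at least two servers, called \emph{blocks}, with repetitions allowed. Its \emph{volume} is $\sum_T(|T|-1)$. It is \emph{admissible} if the \emph{load} $\sum_{T\ni n}(|T|-1)$ of every server $n$ is at most $s$.
\end{definition}

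For $p\in\{1,2,\dots,\infty\}$ put $u_p=1/(p+1)$, $u'_p=1/(p+2)$ and
\[
a_p=u_pu'_p,\qquad b_p=(1-u_p)(1-u'_p).
\]
Thus $b_p=p/(p+2)$ for finite $p$, while $a_\infty=0$ and $b_\infty=1$. For real $d\ge0$ define
\begin{equation}\label{eq:phi}
\phi(d)=\min_p\,(a_ps+b_pd).
\end{equation}
Line $p$ minus line $p+1$ equals $\frac{2}{(p+2)(p+3)}\bigl(\frac{s}{p+1}-d\bigr)$. Hence line $p$ attains the minimum on $[s/(p+1),s/p]$. The function $\phi$ is concave and strictly increasing, with $\phi(0)=0$ and $\phi(s/p)=s/(p+1)$. If $d\in[s]$ and $s=pd+e$ with $0\le e<d$, substitution gives
\begin{equation}\label{eq:parts}
\phi(d)=(d-e)\frac{p}{p+1}+e\,\frac{p+1}{p+2}.
\end{equation}
So $\phi(d)$ is one server's share of the volume when it spreads its storage as evenly as possible over $d$ blocks. Put $\gamma(d)=d/\phi(d)-1$. By concavity, $\gamma$ is nondecreasing, and $0<\gamma(d)\le\gamma(s)=1$ for $d\in[s]$.

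\begin{lemma}\label{lem:pool}
Let $d\in[s]$ and $M\ge\lceil s/d\rceil+1$. For every integer $0\le\ell\le M\phi(d)$ there is an admissible design on $M$ servers with volume $\ell$ and at most $\lceil\gamma(d)\ell\rceil$ blocks.
\end{lemma}
\begin{IEEEproof}
Write $s=pd+e$ as above. Put $\gamma=\gamma(d)$, $\xi=M(d-e)/(p+1)$ and $\zeta=Me/(p+2)$. By~\eqref{eq:parts},
\[
\gamma M\phi(d)=\xi+\zeta,\qquad 1/\gamma=p+\zeta/(\xi+\zeta).
\]
Write the list $1,\dots,M$ down $d$ times in a row. Cut $\lfloor\zeta\rfloor$ segments of length $p+2$ from its front. Cut the rest into segments of length $p+1$ and possibly one final, incomplete segment. By the bound on $M$, no segment repeats a server. The segments of length $p+2$ lie within the first $e$ rounds, so each load is at most $e(p+1)+(d-e)p=s$.

Let $h=\lceil\gamma\ell\rceil$. If there are at least $h$ complete segments, the first $h$ have volume $hp+\min(h,\lfloor\zeta\rfloor)$. This is at least the integer $\ell$, because $\gamma\ell\le\min(h,\xi+\zeta)$ gives
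\[
\ell=\gamma\ell p+\gamma\ell\frac{\zeta}{\xi+\zeta}\le hp+\min(h,\zeta).
\]
Otherwise there are at most $h$ segments in all, and their volume is at least $Md-h$. This is again at least $\ell$, because $Md=(1+\gamma)M\phi(d)\ge\ell+\gamma\ell$.

Deleting a server from a segment of length at least two lowers the volume by one and raises no load. Do this until the volume is $\ell$, and discard the segments of length one.
\end{IEEEproof}

\section{PIR Protocols for a Given File Size}\label{sec:main}

Since $0<L/N\le s/2=\phi(s)$, there is a unique integer $0\le k<s$ with $\phi(k)<L/N\le\phi(k+1)$. Define
\begin{gather}
\sigma=\phi(k+1)-\phi(k),\qquad m=\Bigl\lfloor\frac{s}{k+1}\Bigr\rfloor+1\ge2,\nonumber\\
\Delta=Nk+\frac{L-N\phi(k)}{\sigma}.\label{eq:Delta}
\end{gather}
Line $m-1$ of~\eqref{eq:phi} touches $\phi$ at $k+1$ and is at least $\phi$ at $k$. Therefore
\begin{equation}\label{eq:sigma}
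\sigma\ge b_{m-1}=\frac{m-1}{m+1}\ge\frac13 .
\end{equation}

\subsection{Proposed PIR protocol}

Put $M^*=N(k+1)-\Delta$. Then $0\le M^*<N$ and
\begin{equation}\label{eq:Mstar}
M^*\phi(k)+(N-M^*)\phi(k+1)=L.
\end{equation}
Ideally, $M^*$ servers would send $k$ bits each and the others $k+1$ bits each. Algorithm~\ref{alg:store} rounds this plan. Splitting the servers into two groups with different replication was suggested in~\cite{woolsey} for non-integer $t$. Here the split is governed by the answer lengths and is useful for integer $t$ too.

\begin{algorithm}[H]
\caption{Storage scheme}\label{alg:store}
\begin{algorithmic}[1]
\STATE Set $M=\lfloor M^*\rfloor-m-1$.
\STATE If $k=0$ or $M\le2m$, apply Lemma~\ref{lem:pool} to all $N$ servers, with $d=k+1$ and volume $L$.
\STATE Otherwise apply it to $M$ servers, with $d=k$ and volume $\ell=\lfloor M\phi(k)\rfloor$, and to the other $N-M$ servers, with $d=k+1$ and volume $L-\ell$.
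\STATE For each block $T$, store a separate subfile of $|T|-1$ bits of every file on the servers of $T$.
\end{algorithmic}
\end{algorithm}

As in~\cite{woolsey,ss}, each block is a small fully replicated system. On it we run the code of Tian \textit{et al.}~\cite{tsc}, independently for different blocks. Like the protocol of Shah \textit{et al.}~\cite{shah}, it costs one extra bit.

\begin{algorithm}[H]
\caption{Retrieval from a block of $r$ servers~\cite{tsc}}\label{alg:get}
\begin{algorithmic}[1]
\STATE Give the servers distinct, fixed roles $\rho\in\mathbb Z_r$. Denote the subfile of $W_i$ by $X_i(1),\dots,X_i(r-1)$, and set $X_i(0)=0$.
\STATE Draw a key $\kappa$ uniformly from $\mathcal K_r=\{\kappa\in\mathbb Z_r^F:\sum_i\kappa_i=0\}$.
\STATE Send $q=\kappa+\rho e_\theta$ to the server with role $\rho$, where $e_\theta$ is the $\theta$th unit vector. It returns $\sum_iX_i(q_i)\bmod2$.
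\end{algorithmic}
\end{algorithm}

\subsection{Correctness, privacy and download}

\begin{theorem}[Achievability]\label{th:ach}
Algorithms~\ref{alg:store} and~\ref{alg:get} form a correct, private, fixed-length protocol with $D<\Delta+5$.
\end{theorem}
\begin{IEEEproof}
Within a block, the answer of role $\rho$ is $X_\theta(\kappa_\theta+\rho)$ plus a bit that is common to all roles. Role $-\kappa_\theta$ reveals the common bit, so the subfile is recovered. For every $\theta$, the query of role $\rho$ is uniform on the vectors with sum $\rho$, so the protocol is private. A design with $h$ blocks and volume $L$ gives $D=L+h$. It remains to check the hypotheses of Lemma~\ref{lem:pool} and to bound $h$.

Let $\gamma_1=\gamma(k+1)$ and $\varepsilon=(k+1)\phi(k)/\phi(k+1)-k$. Multiplying~\eqref{eq:Mstar} by $1+\gamma_1$ gives
\begin{equation}\label{eq:H}
\gamma_1L=\Delta-L+\varepsilon M^*.
\end{equation}
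Concavity gives $\varepsilon\ge0$. Line $m-1$ gives $(k+1)\phi(k)-k\phi(k+1)\le s/(m(m+1))$, and $\phi(k+1)\ge\phi(s/m)=s/(m+1)$. Hence $\varepsilon\le1/m$.

\emph{Step 2.} We have $\phi(k+1)\ge L/N\ge s/N=\phi(s/(N-1))$. So $s/(k+1)\le N-1$, and the lemma applies. If $k=0$, then $\varepsilon=0$. If $M\le2m$, then $M^*<3m+2$ and $\varepsilon M^*\le4$. In both cases~\eqref{eq:H} gives $h<\gamma_1L+1\le\Delta-L+5$.

\emph{Step 3.} Both groups are large enough, since $s/k<2m\le M-1$ and $s/(k+1)<m\le N-M-1$. The second group has enough room, since~\eqref{eq:Mstar} and~\eqref{eq:sigma} give
\begin{align*}
(N-M)\phi(k+1)&=L-M\phi(k)+(M^*-M)\sigma\\
&\ge L-M\phi(k)+1\ge L-\ell\ge0 .
\end{align*}
Let $\gamma_0=\gamma(k)$. Then $0\le\gamma_1-\gamma_0\le1$ and $(\gamma_1-\gamma_0)\phi(k)=\varepsilon$. Therefore
\begin{align*}
h&<\gamma_0\ell+\gamma_1(L-\ell)+2\le\gamma_1L-\varepsilon M+3\\
&=\Delta-L+\varepsilon(M^*-M)+3\le\Delta-L+5,
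\end{align*}
where the last step uses $M^*-M<m+2\le2m$.
\end{IEEEproof}

\subsection{Optimality of the proposed protocol}

We now show that, up to a small error, a server that sends $d$ bits accounts for at most $\phi(d)$ bits of the file in any protocol. We follow the file-by-file induction of~\cite{sj}. Conditioning on stored contents appears in~\cite{attia}, and unequal answer lengths are treated for full replication in~\cite{bu}. The new ingredients are an ordering of the classes and a family of weights that lets each server use its own line of~\eqref{eq:phi}.

Consider a correct and private protocol. To a server with answer length $d_n$ assign
\[
p_n=\begin{cases}m-1,&d_n\ge k+1,\\ \lfloor s/k\rfloor,&d_n\le k,\end{cases}
\]
where $\lfloor s/0\rfloor=\infty$. Note that $p_n\ge m-1$. From now on, $u_n,u'_n,a_n,b_n$ denote the constants that belong to $p_n$.

The first of these two lines touches $\phi$ at $k+1$ and has slope at most $\sigma$. The second touches $\phi$ at $k$ and is at least $\phi$ at $k+1$, so it has slope at least $\sigma$. In either case $a_ns+b_nd_n\le\phi(k)+\sigma(d_n-k)$. Summing over $n$ gives
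\begin{equation}\label{eq:chord}
\sum_n(a_ns+b_nd_n)\le L+\sigma\Bigl(\sum_nd_n-\Delta\Bigr).
\end{equation}

Let $\alpha(S)=\sum_{n\in S}a_n$. List the classes as $S_1,\dots,S_K$ in nondecreasing order of $\alpha$. Let $V_x=(W_{i,S_x})_{i\in[F]}$, $V_{>x}=(V_{x+1},\dots,V_K)$ and $W_{[j]}=(W_1,\dots,W_j)$. For a fixed query $q$ to server $n$ and $0\le j\le F$, define
\[
y^j_{n,x}(q)=I(A_n(q);V_x\mid W_{[j]},V_{>x}).
\]
This is zero if $n\notin S_x$, because the file bits are independent. By the chain rule,
\begin{equation}\label{eq:prefix}
\sum_{x\le z}y^j_{n,x}(q)=H(A_n(q)\mid W_{[j]},V_{>z})\le d_n(q).
\end{equation}

\begin{lemma}\label{lem:order}
Fix queries that occur together with positive probability for $\theta=j+1$. Let $w_1\ge\dots\ge w_K\ge0$, and let $\lambda_{n,x}\ge0$ satisfy $\sum_{n\in S_x}\lambda_{n,x}\le w_x$. Then
\[
\sum_xw_xL_{j+1,S_x}\le\sum_{n,x}\bigl(w_xy^j_{n,x}-\lambda_{n,x}y^{j+1}_{n,x}\bigr).
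\]
\end{lemma}
\begin{IEEEproof}
Let $A$ be the tuple of all answers. It determines $W_{j+1}$. Hence, for each $z\in[K]$,
\begin{align*}
\sum_n\sum_{x\le z}y^j_{n,x}&\ge H(A\mid W_{[j]},V_{>z})\\
&=\sum_{x\le z}L_{j+1,S_x}+H(A\mid W_{[j+1]},V_{>z})\\
&=\sum_{x\le z}\bigl(L_{j+1,S_x}+I(A;V_x\mid W_{[j+1]},V_{>x})\bigr)\\
&\ge\sum_{x\le z}\bigl(L_{j+1,S_x}+\max_ny^{j+1}_{n,x}\bigr).
\end{align*}
Multiply by $w_z-w_{z+1}$, with $w_{K+1}=0$, and sum over $z$. Then use $w_x\max_ny^{j+1}_{n,x}\ge\sum_n\lambda_{n,x}y^{j+1}_{n,x}$.
\end{IEEEproof}

The next lemma supplies the weights.

\begin{lemma}\label{lem:weights}
Let $\pi,\pi'>0$ and $\pi''\ge0$ satisfy $(\pi')^2\ge\pi\pi''$. Suppose that $\beta_n=\pi-(u_n+u'_n)\pi'+a_n\pi''$ is nonnegative for every $n$. Then, for every $S\subseteq[N]$,
\[
\sum_{n\in S}\bigl((\pi-\pi'\alpha(S))^+-\beta_n\bigr)^+\le(\pi'-\pi''\alpha(S))^+ .
\]
\end{lemma}
\begin{IEEEproof}
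Let $T\subseteq S$ index the positive terms. We may assume $r=|T|\ge1$. Then $\alpha(T)\le\alpha(S)<\pi/\pi'$. It suffices to show that the affine function
\[
G(z)=\pi'-\pi''z-\sum_{n\in T}(\pi-\pi'z-\beta_n)
\]
is nonnegative at $z=\alpha(S)$. The hypotheses give $G(\pi/\pi')\ge0$. At the other end of the interval,
\begin{align*}
G(\alpha(T))&=\pi'\Bigl(1+r\alpha(T)-\sum_{n\in T}(u_n+u'_n)\Bigr)\\
&=\frac{\pi'}{r}\sum_{n\in T}(1-ru_n)(1-ru'_n).
\end{align*}
Each product is nonnegative, since the integer $r$ cannot lie strictly between $p_n+1$ and $p_n+2$. For $p_n=\infty$ the product is $1$. So $G\ge0$ on $[\alpha(T),\pi/\pi']$.
\end{IEEEproof}

\begin{theorem}[Download at a given file size]\label{th:main}
For all positive integers $N,s,L$ with $2\le Ns/L\le N$ and all $F\ge2$,
\[
\Delta-3Lm^{1-F}\le D^*<\Delta+5 .
\]
In particular, $\Delta-3\le D^*<\Delta+5$ whenever $L\le m^{F-1}$, and hence whenever $F\ge1+\log_2L$.
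\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:ach}. For the lower bound, take a fixed-length protocol. The $p_n$ and the order of the classes then do not depend on the queries.

Let $u=1/m$ and $u'=1/(m+1)$. Put $\pi_j=0$ for $j<0$, and define
\[
\sum_{j\ge0}\pi_jz^j=\frac{(1-u)(1-u')}{(1-uz)(1-u'z)} .
\]
Explicitly, $\pi_j=m(m-1)(u^{j+1}-(u')^{j+1})$. For $j\ge0$ these numbers are positive and sum to $1$, and $\sum_{j\ge F}\pi_j\le m^{1-F}$. Also, $\pi_j^2-\pi_{j+1}\pi_{j-1}$ is a positive multiple of $(uu')^j(u-u')^2$. For $j\ge0$ define
\begin{align*}
\beta^j_n&=\pi_j-(u_n+u'_n)\pi_{j-1}+a_n\pi_{j-2},\\
w^j_x&=(\pi_j-\pi_{j-1}\alpha(S_x))^+,\qquad\lambda^j_{n,x}=(w^j_x-\beta^j_n)^+ .
\end{align*}
We have
\[
\sum_{j\ge0}\beta_n^jz^j=(1-u)(1-u')\,\frac{1-u_nz}{1-uz}\cdot\frac{1-u'_nz}{1-u'z}.
\]
Both fractions have nonnegative coefficients, because $u_n\le u$ and $u_n'\le u'$. Thus $\beta^j_n\ge0$, and setting $z=1$ gives $\sum_j\beta^j_n=b_n$.

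The weight $w^j_x$ is nonincreasing in $x$. Lemma~\ref{lem:weights}, applied to $(\pi_{j+1},\pi_j,\pi_{j-1})$, gives $\sum_{n\in S_x}\lambda^{j+1}_{n,x}\le w^j_x$. So for $0\le j<F$ we may apply Lemma~\ref{lem:order} with $w^j$ and $\lambda^{j+1}$, and average over the queries for $\theta=j+1$. By privacy, $Y^j_{n,x}=\mathbb E\,y^j_{n,x}(Q_n)$ is the same for every $\theta$. Add the $F$ inequalities. Since $\lambda^0_{n,x}=0$ and $Y^F_{n,x}=0$, we obtain
\begin{align*}
\sum_{j<F}\sum_xw^j_xL_{j+1,S_x}&\le\sum_{j<F}\sum_{n,x}(w^j_x-\lambda^j_{n,x})Y^j_{n,x}\\
&\le\sum_{j<F}\sum_n\beta^j_nd_n\le\sum_nb_nd_n .
\end{align*}
The second step uses $w^j_x-\lambda^j_{n,x}\le\beta^j_n$ and~\eqref{eq:prefix}.

The weights do not depend on the numbering of the files. Averaging over the $F$ cyclic renumberings therefore replaces $L_{j+1,S_x}$ by $L_{S_x}$. Moreover, $\sum_{j<F}w^j_x\ge1-m^{1-F}-\alpha(S_x)$. With~\eqref{eq:storage} this yields
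\begin{equation}\label{eq:perserver}
(1-m^{1-F})L\le\sum_n(a_ns+b_nd_n).
\end{equation}
By~\eqref{eq:chord}, $\sigma(\Delta-D)\le Lm^{1-F}$. The claim follows from $\sigma\ge1/3$.
\end{IEEEproof}

The protocols of~\cite{tsc,zhu} use answers of variable length. When there are many files, this freedom gains little.

\begin{theorem}[Variable-length answers]\label{th:var}
Suppose that each server lies in at most $\nu$ classes. Then the expected download $\bar D$ of any correct and private protocol satisfies
\[
\bar D\ge\Delta\Big/\Bigl(1+\frac{2\nu}{(m-1)F}\Bigr).
\]
One may always take $\nu=2^{N-1}$, and $\nu=s$ if all files are placed alike.
\end{theorem}
\begin{IEEEproof}
Fix $\theta$ and queries of positive probability. Define the $p_n$ and the order of the classes from the resulting answer lengths. Put $w_x=(1-\alpha(S_x))^+$ and $\lambda_{n,x}=(w_x-b_n)^+$. Lemma~\ref{lem:weights} with $\pi=\pi'=\pi''=1$ shows that Lemma~\ref{lem:order} applies. With~\eqref{eq:prefix} it gives
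\begin{multline}\label{eq:var}
L-\sum_na_n\sum_{S\ni n}L_{\theta,S}\\
\le\sum_nb_nd_n+\sum_{n,x}\lambda_{n,x}(y^{\theta-1}_{n,x}-y^\theta_{n,x}).
\end{multline}
The order now depends on all the queries, so we bound the last sum by quantities that do not involve it. Let $U_S$ consist of all bits outside class $S$, and put
\[
\delta_{n,\theta,S}(q)=I(A_n(q);W_{\theta,S}\mid W_{1,S},\dots,W_{\theta-1,S},U_S).
\]
This is zero for $n\notin S$, and $\sum_\theta\delta_{n,\theta,S}(q)\le d_n(q)$. By~\eqref{eq:prefix}, for every $z$,
\begin{align*}
\sum_{x\le z}(y^{\theta-1}_{n,x}-y^\theta_{n,x})&=I(A_n;W_\theta\mid W_{[\theta-1]},V_{>z})\\
&\le\sum_{S\ni n}\delta_{n,\theta,S}.
\end{align*}
For the inequality, expand $W_\theta$ class by class with the chain rule. Then enlarge each conditioning, using $I(A;X\mid Y)\le I(A;X\mid Y,Z)$ for $X$ independent of $(Y,Z)$.

The weight $\lambda_{n,x}$ is nonincreasing in $x$ and is at most $1-b_n\le2/(m+1)$. Summation by parts therefore bounds the last sum in~\eqref{eq:var} by $\frac2{m+1}\sum_n\sum_{S\ni n}\delta_{n,\theta,S}$.

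Each of $a_n$, $b_n$, $d_n$ and $\delta_{n,\theta,S}$ is a function of $Q_n$ alone, whose law does not depend on the desired file. Take expectations and average over $\theta$. By~\eqref{eq:storage} and~\eqref{eq:chord},
\[
L\le L+\sigma(\bar D-\Delta)+\frac{2\nu\bar D}{(m+1)F}.
\]
Now apply~\eqref{eq:sigma}.
\end{IEEEproof}

\subsection{Long files}

If the $v$ subfiles of~\cite{ss} are retrieved separately, the download is rounded up $v$ times. By correlating the keys of neighbouring subfiles, we can round only once.

\begin{lemma}\label{lem:chain}
Let $T_1,\dots,T_J$ be sets of $r\ge2$ servers with $T_i\cap T_{i+1}\ne\emptyset$ for $i<J$. Suppose that $T_i$ stores its own subfile of $\ell_i\ge2r^F$ bits of every file. Then these subfiles admit a correct, private, fixed-length protocol with download $\lceil c(r)\sum_i\ell_i\rceil$.
\end{lemma}
\begin{IEEEproof}
Let $B=r^{F-1}=|\mathcal K_r|$. Call $B$ blocks of size $r$ a \emph{batch} if one server has role $0$ in all of them, and every server has the same role in all of them that contain it. Index the blocks of a batch by $\omega\in\mathcal K_r$. Draw one uniform $\kappa\in\mathcal K_r$, and run Algorithm~\ref{alg:get} on block $\omega$ with key $\kappa+\omega$.

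A server with role $\rho$ sees a fixed function of $\kappa+\rho e_\theta$, so privacy holds. The server with role $0$ receives the zero query exactly once, for $\omega=-\kappa$. That answer is $0$ and can be left out. All answer lengths are thus fixed. The batch delivers $(r-1)B$ bits with download $rB-1$, which is exactly $c(r)$ per bit.

Any $B$ blocks, each equal to $T_i$ or $T_{i+1}$, can be made into a batch. Give role $0$ to a common server, keep the roles on $T_i\cap T_{i+1}$, and pass the roles of $T_i\setminus T_{i+1}$ to $T_{i+1}\setminus T_i$.

Set $x_1=0$. For $i=1,\dots,J-1$ in turn, choose $z_i\in[B]$ such that
\[
R_i=\ell_i-(r-1)(x_i+z_i)\equiv0\pmod B,
\]
and set $x_{i+1}=B-z_i$. The choice is possible since $\gcd(r-1,B)=1$, and $R_i\ge0$ since $\ell_i\ge2rB$. Form a batch from $z_i$ blocks on $T_i$ and $x_{i+1}$ blocks on $T_{i+1}$, each taking $r-1$ unused bits of the corresponding subfile. Retrieve the other $R_i$ bits of subfile $i$ by Theorem~\ref{th:sj}.

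Apply Theorem~\ref{th:sj} also to the rest of subfile $J$, until $R<B$ bits remain. Every part so far has an integer download of exactly $c(r)$ per bit. As in~\cite{sjlen}, the last $R$ bits use $\lceil R/(r-1)\rceil$ independent blocks inside $T_J$. Since $0\le R/B<1$, their download is
\[
R+\Bigl\lceil\frac R{r-1}\Bigr\rceil=R+\Bigl\lceil\frac{R-R/B}{r-1}\Bigr\rceil=\lceil Rc(r)\rceil .
\]
Running all parts independently proves the lemma.
\end{IEEEproof}

\begin{theorem}[Long files]\label{th:long}
(a) If $t$ is an integer and $L\ge4vt^F$, then $D^*=\lceil Lc(t)\rceil$.

(b) If $r<t<r+1$ for an integer $r$, and $\min(t-r,r+1-t)L\ge2N(r+1)^F$, then $\lceil Lc(t)\rceil\le D^*\le\lceil Lc(t)\rceil+1$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:cap} gives the lower bounds. Server labels are read modulo $N$.

(a) Let $g=\gcd(N,t)$. For $0\le i<v$, store $\lceil L/(2v)\rceil$ bits on $T_{2i+1}=ig+[t]$ and $\lfloor L/(2v)\rfloor$ bits on $T_{2i+2}=ig+1+[t]$. These are two copies of a tactical configuration with the parameters used in~\cite{ss}, one of them shifted. Each server lies in $t/g$ sets of each copy, so it stores $(t/g)(L/v)=s$ bits per file. Consecutive sets differ by a shift of $1$ or $g-1$. Both are less than $t$, so consecutive sets meet and Lemma~\ref{lem:chain} applies.

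(b) Split each file into parts of integer sizes $L'=(r+1-t)L$ and $L''=(t-r)L$. For $i\in[N]$, store $\lfloor iL'/N\rfloor-\lfloor(i-1)L'/N\rfloor$ bits of the first part on $i+[r]$. By telescoping, each server holds $\lfloor rL'/N\rfloor$ or $\lceil rL'/N\rceil$ of these bits. Store the second part in the same way, with $r+1$ in place of $r$.

Since $rL'+(r+1)L''=Ns$, either no load is rounded, or the numbers of loads rounded up in the two parts add up to $N$. In the latter case, relabel the servers in the second part so that each server is rounded up exactly once. Every server now stores $s$ bits per file. Lemma~\ref{lem:chain} gives download $\lceil L'c(r)\rceil+\lceil L''c(r+1)\rceil\le\lceil Lc(t)\rceil+1$.
\end{IEEEproof}

\subsection{An Example}

Take $N=L=10$ and $s=3$, so that $t=3$. The protocol of~\cite{ss} would need files of $10\cdot3^F$ bits. Here $\phi(1)=3/4$ and $\phi(2)=7/6$, which gives $k=1$, $m=2$, $\Delta=16$ and $M^*=4$. No rounding is needed, so we can apply Lemma~\ref{lem:pool} directly to groups of four and six servers. The blocks are
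\begin{gather*}
\{1,2,3,4\},\quad\{5,6,7\},\quad\{8,9,10\},\\
\{5,6\},\quad\{7,8\},\quad\{9,10\}.
\end{gather*}
Every load is $3$, the volume is $10$, and the download is $16$. For $F\ge6$, Theorem~\ref{th:main} gives $D^*\ge16-30/32$, so $D^*=16$. The capacity bound is at most $15$. Although $t=3$, this optimal placement replicates bits two, three and four times.

\section{Performance of the Proposed Protocols}\label{sec:perf}

For integer $t$, the cost of short files has a closed form.

\begin{corollary}\label{cor}
Let $t\ge3$ be an integer, let $s\ge t(t-1)$, and let $f$ be the fractional part of $s/(t-1)$. Then $m\ge t-1$ and
\begin{equation}\label{eq:closed}
\Delta=\frac{tL}{t-1}+\frac{2Nf(1-f)}{(t+1)(t-2)+2f}.
\end{equation}
Hence $\Delta-3\le D^*<\Delta+5$ if also $L\le(t-1)^{F-1}$.
\end{corollary}
\begin{IEEEproof}
We have $L/N=\phi(s/(t-1))$. If $f=0$, then $k+1=s/(t-1)$, $m=t$ and $\Delta=N(k+1)=tL/(t-1)$.

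Otherwise $s/(t-1)=k+f$. As $s\ge t(t-1)$, the two linear pieces of $\phi$ that meet at this point have length at least one. So $m=t-1$, and $\phi$ has slope $\frac{t-1}{t+1}$ on $[k,k+f]$ and slope $\frac{t-2}{t}$ on $[k+f,k+1]$. Thus
\[
\sigma=\frac{(t+1)(t-2)+2f}{t(t+1)},\qquad \frac LN-\phi(k)=f\,\frac{t-1}{t+1}.
\]
Substitute these into~\eqref{eq:Delta}.
\end{IEEEproof}

The first term of~\eqref{eq:closed} is the limit of $Lc(t)$ as $F\to\infty$. The second term is the loss caused by integer answer lengths. For example, it equals $N/10$ when $t=3$ and $s\ge7$ is odd.

\begin{remark}
The error term of Theorem~\ref{th:main} equals $3N(s/t)m^{1-F}$. In the setting of Corollary~\ref{cor} with $f>0$, a loss linear in $N$ therefore occurs as soon as $F$ exceeds a bound that depends only on $s$ and $t$.
\end{remark}

Table~\ref{tab} compares our bounds with the capacity bound and with the natural extension of~\cite{ss}. That extension retrieves each of the $v$ subfiles by the protocol of~\cite{sjlen} and downloads $v\lceil(L/v)c(t)\rceil$ bits.

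\begin{table}[h]
\caption{Fixed-length download in bits for $F=20$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$N$&$t$&$L$&$\lceil Lc(t)\rceil$&\cite{ss} with \cite{sjlen}&$D^*$ (Theorem~\ref{th:main})\\
\hline
1000&3&1000&1500&2000&1600--1604\\
1000&3&3000&4500&5000&4600--4604\\
1001&10&1001&1113&2002&1122--1126\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For uncoded storage with $2\le t\le N$ and fixed-length answers, we determined the optimal download to within eight bits when $L\le m^{F-1}$. We determined it exactly when $t$ is an integer and $L\ge4vt^F$. Short files can cost more than the capacity bound by an amount linear in the number of servers, while long files do not.

Three questions remain. We do not know how this excess decays between the two ranges. We have not closed the constant gap in Theorem~\ref{th:main}. Finally, the error term of Theorem~\ref{th:var} decays only as $1/F$, and it is open whether it can be made exponentially small.

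\end{document}
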